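\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Calibrating the Sure-Thing Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I find exactly how far an agent must depart from Savage's sure-thing principle to escape Rabin's calibration paradox. Preferences are over terminal wealth on a countably infinite state space. They satisfy monotonicity and regularity conditions, but need not involve probabilities, concavity, or expected utility. Consider the agents who reject finitely many given bets at every wealth, and whose odds on one event against another move by at most a factor \(\Lambda\) when payoffs elsewhere change. There is a fixed stake that all of them refuse to risk on a given cell of the bets' partition, whatever the prize, if and only if the rejected bets still form a Dutch book on that cell after their prizes are divided by \(\Lambda\). With \(n\geq3\) states, I bound the critical \(\Lambda\) to within a square root and compute it for a cycle of bets.
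\end{abstract}

\setlength{\epigraphwidth}{4.9in}
\epigraph{\dots except possibly for the assumption of simple ordering, I know of no other extralogical principle governing decisions that finds such ready acceptance.}{Leonard Savage}

\section{Introduction}

Offer a decision-maker (DM) a bet on one event against another, to be called off if neither occurs. The sure-thing principle of \cite{savage} says that the odds she demands do not depend on what she receives when the bet is called off. The principle mentions neither probability nor utility, and the paradoxes of \cite{allais} and \cite{ellsberg} are its best-known failures.

\cite{rabin} supplies a third paradox. A risk-averse expected-utility maximizer who turns down a fifty-fifty gamble to lose \$100 or win \$110 at every wealth also turns down a fifty-fifty gamble to lose \$1,000 or win any sum at all. \cite{whitmeyer} asks what is left of this once probabilities are subjective and utility is state-dependent. He finds that rejecting one bet then commits the DM only to rejecting worse ones. So which assumption produces the paradox? And how much of it has to go?

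I answer both questions for a DM who cares about terminal wealth, with no functional form imposed on her preferences. Say that she obeys the sure-thing principle \textit{within a factor} \(\Lambda\) if changing what she receives when a bet is called off never moves her odds by more than that factor. Suppose that she rejects each of several bets at every wealth, and divide the prizes of those bets by \(\Lambda\). I show that, with infinitely many states and under two regularity conditions, Rabin's conclusion is forced on her \textit{exactly when the shrunken bets can be combined into a Dutch book}: a portfolio that never loses and sometimes wins.

For example, let her decline to risk \$100 for \$110 on rain, and also on no rain. If her odds never move by more than five percent, she declines to risk \$1,980 on either side for any prize whatsoever. The same holds, with a larger stake, for every tolerance below ten percent. At ten percent the paradox disappears, and the disappointment aversion of \cite{gul} is enough to remove it. Any regular preference that resolves Rabin's paradox for these bets must therefore exhibit a violation of the Allais--Ellsberg kind, and none can manage with a smaller one than Gul's.

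The closest results that reach beyond expected utility use objective probabilities and background risk. \cite{safra} calibrate a broad class of differentiable preferences when the small gamble is rejected on top of other risks, and \cite{mpst} show that with enough background risk, stochastic dominance alone requires accepting it. My DM need only reject bets at \textit{sure} wealth levels, as in Rabin's original premise. Under that premise, the first-order risk aversion of \cite{segal} is a familiar way out, and \cite{neilson} and \cite{cox} calibrate particular non-expected-utility models. What I add is a lower bound on the departure from Savage that holds across models, together with a model that attains it. I maintain the terminal-wealth assumption that \cite{rubinstein} questions.

Can't the DM simply be pessimistic? About one bet she can, which is consistent with Whitmeyer's theorem. But she cannot be pessimistic about all the parts of a Dutch book at once, and state-dependent utility does not help her. Might the required violation hide in states too rare to bet on? It cannot hide there entirely. In \textit{every} partition into three or more events that is fine enough to describe the bets, her odds must move by at least the square root of the critical factor.

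\section{The Formal Setting}\label{setting}

The set of states is \(\Theta=\{1,2,\dots\}\). An \textit{act} is a finite-valued function \(x\colon\Theta\to\mathbb{R}\), which gives the DM's terminal wealth, and we write \(w\) for the act that pays \(w\) in every state. A \textit{partition} is a division of \(\Theta\) into finitely many, and at least two, nonempty events, called cells. Given a partition with \(n\) cells, we identify the acts that are constant on each cell with \(\mathbb{R}^n\), and \(e_i\) is the \(i\)th unit vector.

The DM maximizes a real-valued function \(U\) on acts that satisfies two conditions.
\begin{enumerate}
\item[(R1)] \textit{Money matters at a positive, finite rate.} For every partition and every bounded box in \(\mathbb{R}^n\), there is a \(K>0\) such that \(t/K\leq U(x+te_i)-U(x)\leq Kt\) whenever \(t\geq0\) and both acts lie in the box.
\item[(R2)] \textit{Remote states matter little.} For every act \(x\) and every \(z\in\mathbb{R}\), the utility of the act that pays \(z\) in state \(\theta\) and agrees with \(x\) elsewhere tends to \(U(x)\) as \(\theta\to\infty\).
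\end{enumerate}
Kinks are allowed, and risk aversion is not required. With full-support beliefs, finite expectations, and strictly increasing concave utility for money, the conditions hold for subjective expected utility (state-dependent or not), for maxmin expected utility with finitely many priors, and for rank-dependent utility with a continuous, strictly increasing weighting function.

By (R1) and Rademacher's theorem, on each partition \(U\) is differentiable almost everywhere (a.e.), with positive partial derivatives. Where it is differentiable, the DM's \textit{odds} on cell \(i\) against cell \(j\) are
\[O_{ij}(x)\coloneqq\frac{\partial_iU(x)}{\partial_jU(x)}\text{.}\]
These are her marginal betting rates, as in \cite{definetti} and \cite{nau}.

\begin{definition}\label{stp}
For \(\Lambda\geq1\), the DM \textbf{Obeys the Sure-Thing Principle Within \(\Lambda\)} if, for every partition, there is a Lebesgue-null set outside of which \(U\) is differentiable and
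\[O_{ij}(x)\leq\Lambda\,O_{ij}(x')\quad\text{whenever}\quad x_i=x_i'\ \text{ and }\ x_j=x_j'\text{.}\]
\(\mathcal{U}_\Lambda\) denotes the class of such functions \(U\).
\end{definition}

Savage's principle implies \(U\in\mathcal{U}_1\). If \(U\notin\mathcal{U}_\Lambda\), we can catch the DM with two choices. Take points of differentiability \(x\) and \(x'\) that agree on cells \(i\) and \(j\), and small \(g,l>0\), with \(O_{ij}(x)>l/g>\Lambda O_{ij}(x')\). At \(x\) she accepts a bet that wins \(g\) on cell \(i\) and loses \(l\) on cell \(j\). At \(x'\) she refuses the same bet even when its prize is raised to \(\Lambda g\).

Now fix \(\Lambda\), a partition \(E_1,\dots,E_n\), and a finite set of bets \(R\subset\mathbb{R}^n\), each of which loses money on some cell. The DM \textit{rejects} \(r\) at wealth \(w\) if \(U(w+r)\leq U(w)\). Let \(h_i(G,L)\) be the bet that wins \(G\) on \(E_i\) and loses \(L\) otherwise.

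\begin{definition}
\textbf{Rabin's Paradox Must Arise on \(E_i\)} if there is an \(L>0\) such that every \(U\in\mathcal{U}_\Lambda\) that rejects each \(r\in R\) at every \(w\in\mathbb{R}\) also rejects \(h_i(G,L)\), for every \(G>0\), at every \(w\in\mathbb{R}\).
\end{definition}

Write \(t^+\coloneqq\max\{t,0\}\) and \(t^-\coloneqq\max\{-t,0\}\). For \(\Gamma\geq1\), let \(r^\Gamma\coloneqq r^+/\Gamma-r^-\) be the bet \(r\) with its prizes divided by \(\Gamma\).

\begin{definition}
\textbf{A Dutch Book on \(E_i\) Survives a Haircut of \(\Gamma\)} if there are weights \(\lambda_r\geq0\) such that \(\sum_{r\in R}\lambda_r r^\Gamma\) is nonnegative on every cell and strictly positive on \(E_i\).
\end{definition}

\begin{theorem}\label{main}
Rabin's paradox must arise on \(E_i\) if and only if a Dutch book on \(E_i\) survives a haircut of \(\Lambda\).
\end{theorem}

Here is the idea. If no Dutch book survives, some belief makes every shrunken bet weakly unfavorable. A DM who holds that belief, and who counts outcomes above her certainty equivalent at \(1/\Lambda\) of their worth, rejects the original bets with no need for curvature. Her odds move by at most \(\Lambda\).

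For the other direction, we have to calibrate a DM who has no utility function for money. We manufacture one in three steps.
\begin{enumerate}
\item We freeze her payoff in one remote state and use that state as a numeraire. Up to a factor \(\Lambda\), her odds on a cell against the numeraire depend only on her payoff in that cell, so they can serve as a marginal utility.
\item We let the numeraire become ever more remote, so that freezing it costs nothing. What emerges is an additive utility that predicts her choice whenever gains and losses differ by a factor of more than \(\Lambda\).
\item We add up her rejections across bets, using the Dutch book's weights, and across wealths, in the manner of \cite{samuelson} and \cite{rabin}. This bounds the additive utility of any prize.
\end{enumerate}
The first two steps are a quantitative version of the link between separability and additivity in \cite{leontief} and \cite{debreu}. \cite{chambers} study approximate versions of other axioms.

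A single bet that can lose is never a Dutch book, so one rejection never produces the paradox, even when \(\Lambda=1\). Two rejections can.

\begin{remark}\label{twosided}
Let \(n=2\) and \(R=\{(\alpha,-\beta),(-\beta,\alpha)\}\), with \(\alpha>\beta>0\). Rabin's paradox must arise on both cells if \(\Lambda<\alpha/\beta\), and need not arise on either if \(\Lambda\geq\alpha/\beta\). When \(\alpha=110\), \(\beta=100\), and \(\Lambda=1.05\), we may take \(L=1{,}980\).
\end{remark}

The dichotomy follows from the theorem. The two shrunken bets sum to the constant \(\alpha/\Lambda-\beta\), and the two payoffs of each also sum to \(\alpha/\Lambda-\beta\), so a Dutch book survives exactly when this number is positive. Appendix \ref{appA} verifies the dollar figure.

\section{Proof of Theorem \ref{main}}\label{proof}

We take \(i=1\) throughout.

\medskip
\noindent\((\Rightarrow)\) Suppose that no Dutch book on \(E_1\) survives a haircut of \(\Lambda\), so that \(\sum_r\lambda_rr^\Lambda\geq e_1\) has no nonnegative solution. By Farkas' lemma, there is a probability vector \(p\in\mathbb{R}^n\) with \(p_1>0\) and \(p\cdot r^\Lambda\leq0\) for all \(r\in R\). Let \(\mu\) be a probability on \(\Theta\) with \(\mu(E_j)=p_j\) for all \(j\), and let \(\pi\) be any probability with full support. For \(k>0\), define
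\[v_\theta(a)\coloneqq\mu_\theta a-\pi_\theta e^{-ka}\text{,}\qquad \Phi(t)\coloneqq t^+/\Lambda-t^-\text{,}\]
\[H(x,c)\coloneqq\sum_{\theta\in\Theta}\Phi\left(v_\theta(x_\theta)-v_\theta(c)\right)\text{.}\]
The function \(H(x,\cdot)\) is continuous and strictly decreasing, with a root in \([\min x,\max x]\). Let \(U(x)\) be that root. This is a state-dependent version of the model in \cite{gul}.

First, \(U\in\mathcal{U}_\Lambda\). Take any partition, and let \(\bar v_j\) be the sum of the \(v_\theta\) over its \(j\)th cell. The terms within a cell share a sign, so \(H(x,c)=\sum_j\Phi(\bar v_j(x_j)-\bar v_j(c))\). On bounded sets, the slopes of \(H\) in each \(x_j\) and in \(-c\) lie between two positive constants, which gives (R1). Replacing the payoff in state \(\theta\) by a fixed \(z\) changes \(H(x,c)\) by \(O(\mu_\theta+\pi_\theta)\) for each \(c\), which gives (R2).

For each \(j\), the set where \(x_j=U(x)\) is null, since the other coordinates determine the only such \(x_j\). Off these sets, the implicit function theorem yields
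\[O_{jl}(x)=\frac{\bar v_j'(x_j)}{\bar v_l'(x_l)}\cdot\frac{s_j}{s_l}\text{,}\qquad\text{where}\quad s_j\coloneqq\begin{cases}1/\Lambda&\text{if }x_j>U(x)\text{,}\\1&\text{if }x_j<U(x)\text{.}\end{cases}\]
If \(x_j\geq x_l\), then \(s_j/s_l\in\{1/\Lambda,1\}\). If \(x_j<x_l\), then \(s_j/s_l\in\{1,\Lambda\}\). In both cases the other payoffs move the odds by at most a factor \(\Lambda\).

Second, the DM rejects \(r\) at \(w\) if and only if \(H(w+r,w)\leq0\), and
\[H(w+r,w)=p\cdot r^\Lambda+e^{-kw}\sum_{j=1}^n\pi(E_j)\,\Phi\left(1-e^{-kr_j}\right)\text{.}\]
Each \(r\in R\) has a negative entry, so the last sum tends to \(-\infty\) as \(k\to\infty\). For large \(k\), she therefore rejects every \(r\in R\) at every wealth.

Third, fix any \(w\) and \(L\). Then \(H(w+h_1(G,L),w)\) is at least \(p_1G/\Lambda\) minus a constant, so she strictly prefers to take \(h_1(G,L)\) when \(G\) is large. The paradox need not arise.\footnote{If no Dutch book survives on any cell, averaging the \(n\) vectors \(p\) gives a strictly positive one. We may then give \(\mu\) full support and drop the exponential term, which leaves Gul's model with linear utility.}

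\medskip
\noindent\((\Leftarrow)\) Given nondecreasing functions \(V_1,\dots,V_n\colon\mathbb{R}\to\mathbb{R}\), define the gain and the loss in moving from \(x\) to \(y\) by
\[\gain(x,y)\coloneqq\sum_j\left(V_j(y_j)-V_j(x_j)\right)^+\text{,}\quad\loss(x,y)\coloneqq\sum_j\left(V_j(y_j)-V_j(x_j)\right)^-\text{.}\]
Call \(V\) a \textit{\(\Gamma\)-approximation} of \(U\) if each \(V_j\) is continuous and strictly increasing and, for all \(x,y\in\mathbb{R}^n\),
\begin{equation}\label{approx}
U(y)>U(x)\quad\Longrightarrow\quad\loss(x,y)<\Gamma\gain(x,y)\text{.}
\end{equation}
Applying \eqref{approx} to the move from \(y\) to \(x+\eta\), and letting \(\eta\downarrow0\), we also get
\begin{equation}\label{approx2}
U(y)\leq U(x)\quad\Longrightarrow\quad\gain(x,y)\leq\Gamma\loss(x,y)\text{.}
\end{equation}
We need two lemmas. The first is proved in Appendix \ref{appA}.

\begin{lemma}\label{additive}
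On every partition, every \(U\in\mathcal{U}_\Lambda\) has a \(\Lambda\)-approximation.
\end{lemma}

\begin{lemma}\label{calibration}
Let a Dutch book on \(E_1\) survive a haircut of \(\Gamma\), and let \(C>0\). There is an \(L>0\), depending only on \(R\), \(\Gamma\), and \(C\), with the following property. If \(V_1,\dots,V_n\) are nondecreasing and
\begin{equation}\label{data}
\gain(w,w+r)\leq\Gamma\loss(w,w+r)\quad\text{for all }r\in R\text{ and }w\in\mathbb{R}\text{,}
\end{equation}
then, for all \(w\in\mathbb{R}\) and \(G>0\),
\[C\left(V_1(w+G)-V_1(w)\right)\leq\sum_{j\neq1}\left(V_j(w)-V_j(w-L)\right)\text{.}\]
\end{lemma}

\begin{proof}
Scale the book's weights to sum to one, and let \(\varepsilon\coloneqq\sum_r\lambda_rr^\Gamma\), so that \(\varepsilon\geq0\) and \(\varepsilon_1>0\). Let \(b\) be the largest absolute payoff in \(R\). Some bet \(r^*\in R\) pays \(a>0\) on \(E_1\). Set
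\[J\coloneqq\left\lceil\frac{Cb\left(1+\Gamma\lceil b/a\rceil\right)}{\varepsilon_1}\right\rceil\qquad\text{and}\qquad L\coloneqq2(J+1)b\text{.}\]
Fix \(w\) and \(G\), and write \(T\coloneqq w+G\) and \(D\coloneqq\sum_{j\neq1}(V_j(w)-V_j(w-L))\).

For \(s\leq w-b\) and \(0\leq t\leq b\), monotonicity gives
\begin{align*}
\int_s^T\left(V_j(y+t)-V_j(y)\right)dy&=\int_T^{T+t}V_j-\int_s^{s+t}V_j\geq t\left(V_j(T)-V_j(s+b)\right)\text{,}\\
\int_s^T\left(V_j(y)-V_j(y-t)\right)dy&=\int_{T-t}^{T}V_j-\int_{s-t}^{s}V_j\leq t\left(V_j(T)-V_j(s-b)\right)\text{.}
\end{align*}
Integrate \eqref{data} over wealths in \([s,T]\), multiply by \(\lambda_r/\Gamma\), and sum over \(r\). Since \(\sum_r\lambda_rr_j^-\leq b\), we obtain
\[\sum_j\varepsilon_j\left(V_j(T)-V_j(s+b)\right)\leq b\sum_j\left(V_j(s+b)-V_j(s-b)\right)\text{.}\]
The left side is at least \(\varepsilon_1(V_1(T)-V_1(w))\). Summing over \(s=w-b\), \(w-3b\), \dots, \(w-(2J-1)b\), the right side telescopes, and so
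\begin{equation}\label{telescope}
J\varepsilon_1\left(V_1(T)-V_1(w)\right)\leq b\left(V_1(w)-V_1(w-2Jb)+D\right)\text{.}
\end{equation}

It remains to remove \(V_1\) from the right side. For the bet \(r^*\) at wealth \(y\), \eqref{data} implies
\[V_1(y+a)-V_1(y)\leq\Gamma\sum_{j\neq1}\left(V_j(y)-V_j(y-b)\right)\text{.}\]
Sum this over \(y=w-a,\,w-2a,\,\dots,\,w-\lceil2Jb/a\rceil a\). The intervals \((y-b,y]\) lie in \([w-L,w]\) and cover no point more than \(\lceil b/a\rceil\) times. Hence \(V_1(w)-V_1(w-2Jb)\leq\Gamma\lceil b/a\rceil D\). Substituting this into \eqref{telescope} and using the definition of \(J\) finishes the proof.
\end{proof}

Now let a Dutch book on \(E_1\) survive a haircut of \(\Lambda\), and take \(L\) from Lemma \ref{calibration} with \(\Gamma=C=\Lambda\). Let \(U\in\mathcal{U}_\Lambda\) reject each \(r\in R\) at every wealth, and let \(V\) be its \(\Lambda\)-approximation. By \eqref{approx2}, \(V\) satisfies \eqref{data}. Thus the move from \(w\) to \(w+h_1(G,L)\) has \(\Lambda\gain\leq\loss\), and by \eqref{approx} the DM rejects it. \hfill\(\blacksquare\)

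\section{When States Are Few}\label{few}

With finitely many states there may be no harmless numeraire, and escape can be cheaper. In this section \(\Theta=\{1,\dots,n\}\), \(E_i=\{i\}\), and (R2) is dropped. With two states Definition \ref{stp} restricts nothing, so we take \(n\geq3\).

\begin{proposition}\label{finite}
Let there be \(n\geq3\) states.
\begin{enumerate}
\item For any \(R\), Rabin's paradox must arise on \(E_i\) if a Dutch book on \(E_i\) survives a haircut of \(\Lambda^2\), and only if one survives a haircut of \(\Lambda\).
\item Let \(\alpha>\beta>0\), and let \(R\) consist of the \(n\) bets \(\alpha e_j-\beta e_{j+1}\), with indices taken modulo \(n\). Rabin's paradox must arise on \(E_i\) if and only if
\[\Lambda<\left(\frac{\alpha}{\beta}\right)^{\frac{n-2}{n-1}}\text{.}\]
\end{enumerate}
\end{proposition}

For general \(R\), the first part locates the critical factor only to within a square root. By the second part, neither of its exponents can be improved for all \(n\) at once: the first is exact when \(n=3\), and the second is approached as \(n\to\infty\).

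The first part also applies to the DM of Section \ref{setting}, once we treat the cells of a partition as states. Suppose she rejects the bets of Remark \ref{twosided} at every wealth, yet at some wealth would risk any stake on one of the two cells for a large enough prize. Split either cell in two, in any way we like. On the resulting three events alone, she cannot obey the sure-thing principle within any factor below \(\sqrt{\alpha/\beta}\).

The following lemma, proved in Appendix \ref{appB}, takes the place of Lemma \ref{additive}.

\begin{lemma}\label{potential}
Let there be \(n\geq3\) states, and let \(U\in\mathcal{U}_\Lambda\).
\begin{enumerate}
\item[(a)] \(U\) has a \(\Lambda^2\)-approximation.
\item[(b)] For each \(\Gamma>\Lambda^{(n-1)/(n-2)}\) there is a \(C\), depending only on \(n\), \(\Lambda\), and \(\Gamma\), such that \(U\) has a \(C\)-approximation that also satisfies \eqref{approx2} with factor \(\Gamma\) for every move consisting of a gain in some state \(j\) and a loss in state \(j+1\).
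\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{finite}]
In the first part, sufficiency follows from Lemma \ref{potential}(a) and from Lemma \ref{calibration} with \(\Gamma=C=\Lambda^2\), just as in Section \ref{proof}. The construction that proves necessity there works unchanged on a finite state space.

In the second part, suppose that the inequality holds, and choose \(\Gamma\) strictly between \(\Lambda^{(n-1)/(n-2)}\) and \(\alpha/\beta\). After a haircut of \(\Gamma\), the \(n\) bets sum to the constant \(\alpha/\Gamma-\beta>0\). If \(U\in\mathcal{U}_\Lambda\) rejects them at every wealth, the approximation in Lemma \ref{potential}(b) satisfies \eqref{data}. Lemma \ref{calibration} then gives an \(L\), independent of \(U\), for which \(h_i(G,L)\) always has \(C\gain\leq\loss\). So \(U\) rejects \(h_i(G,L)\).

Suppose instead that the inequality fails. Let \(\rho\coloneqq(\alpha/\beta)^{1/(n-1)}\), order the payoffs as \(x_{(1)}\geq\dots\geq x_{(n)}\), and define the rank-dependent utility \citep{quiggin,yaari}
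\[U(x)\coloneqq\sum_{k=1}^n\rho^{k-1}x_{(k)}\text{,}\]
which satisfies (R1). For each \(r\in R\), we have \(U(w+r)-U(w)=\alpha-\rho^{n-1}\beta=0\), so the DM rejects \(r\). For any \(L\), she strictly prefers to take \(h_i(G,L)\) when \(G\) is large.

Finally, take any partition and an act whose payoffs differ across cells, and let cell \(E\) pay more than cell \(F\). Her odds on \(E\) against \(F\) are
\[\frac{1+\rho+\dots+\rho^{|E|-1}}{\rho^{|E|+q}\left(1+\rho+\dots+\rho^{|F|-1}\right)}\text{,}\]
where \(q\in\{0,\dots,n-2\}\) counts the states ranked strictly between the two cells. The other payoffs affect only \(q\), and so move the odds by at most \(\rho^{n-2}\leq\Lambda\). Hence \(U\in\mathcal{U}_\Lambda\).
\end{proof}

\appendix

\section{Completion of Theorem \ref{main}'s Proof}\label{appA}

We first pass from odds to finite moves. Call a measurable function on \(\mathbb{R}\) a \textit{density} if, on each bounded set, it lies a.e.\ between two positive constants.

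\begin{lemma}\label{integrate}
Let \(U\colon\mathbb{R}^n\to\mathbb{R}\) satisfy the bounds in (R1), let \(m_1,\dots,m_n\) be densities, and let \(V_j(a)\coloneqq\int_0^am_j\). Suppose that \(U(y)>U(x)\) and that
\begin{equation}\label{oddsbound}
O_{ij}(\xi)\leq\Gamma\,\frac{m_i(\xi_i)}{m_j(\xi_j)}\quad\text{for a.e. }\xi\in\mathbb{R}^n
\end{equation}
whenever \(y_i>x_i\) and \(y_j<x_j\). Then \(\loss(x,y)<\Gamma\gain(x,y)\). In particular, if \eqref{oddsbound} holds for all \(i\neq j\), then \(V\) is a \(\Gamma\)-approximation of \(U\).
\end{lemma}

\begin{proof}
The map \(V(\xi)\coloneqq(V_1(\xi_1),\dots,V_n(\xi_n))\) takes \(\mathbb{R}^n\) onto an open box, and it and its inverse are locally Lipschitz. So it preserves null sets, and \(\tilde U\coloneqq U\circ V^{-1}\) is locally Lipschitz, with \(\partial_j\tilde U(V(\xi))=\partial_jU(\xi)/m_j(\xi_j)\) a.e.

Suppose that \(\Gamma\gain(x,y)\leq\loss(x,y)\), and let \(d\coloneqq V(y)-V(x)\). As \(y\neq x\), some \(d_j\) is negative. At a point of differentiability, let \(q\) be the smallest \(\partial_j\tilde U\) among the \(j\) with \(d_j<0\). By \eqref{oddsbound}, a.e.\ we have \(\partial_i\tilde U\leq\Gamma q\) for every \(i\) with \(d_i>0\), and so
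\[\nabla\tilde U\cdot d\leq q\left(\Gamma\gain(x,y)-\loss(x,y)\right)\leq0\text{.}\]
By Fubini's theorem, \(\tilde U\) is nonincreasing along almost every line in the direction \(d\). By continuity it is nonincreasing along all of them. This contradicts \(U(y)>U(x)\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{additive}]
\textbf{Step 1: a numeraire.} Some cell of the partition is infinite. Remove a state \(\theta\) from it and make \(\{\theta\}\) a new cell, numbered \(0\). By Fubini's theorem, we can choose \(z_\theta\in[0,1]\) such that, for a.e.\ \(x\in\mathbb{R}^n\), the act \((z_\theta,x)\) avoids the null set that Definition \ref{stp} assigns to the new partition. Define \(U^\theta(x)\coloneqq U(z_\theta,x)\) and
\[m_j^\theta(a)\coloneqq\essinf_{x\in\mathbb{R}^n\colon x_j=a}O_{j0}(z_\theta,x)\text{,}\]
where the essential infimum is over the other \(n-1\) coordinates. By Fubini's theorem and Definition \ref{stp}, \(m_j^\theta\) is measurable and
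\[m_j^\theta(x_j)\leq O_{j0}(z_\theta,x)\leq\Lambda m_j^\theta(x_j)\quad\text{for a.e. }x\text{.}\]
Together with (R1), this shows that \(m_j^\theta\) is a density. Since \(O_{ij}=O_{i0}/O_{j0}\), it also gives \eqref{oddsbound} for \(U^\theta\), with \(\Gamma=\Lambda\). By Lemma \ref{integrate}, \(U^\theta\) has a \(\Lambda\)-approximation \(V^\theta\) with \(V_j^\theta(0)=0\). Rescale it so that \(\sum_jV_j^\theta(1)=1\).

\medskip
\noindent\textbf{Step 2: a limit.} Let \(\theta\to\infty\) within the infinite cell. Since \(0\leq z_\theta\leq1\), monotonicity and (R2) give \(U^\theta(x)\to U(x)\) for every \(x\in\mathbb{R}^n\).

Take cells \(i\neq j\), numbers \(c<c'\), and \(a\in\mathbb{R}\). Consider raising the payoff on cell \(i\) from \(c\) to \(c'\) while lowering the payoff on cell \(j\) from \(a+t\) to \(a-t\), with any other payoffs held at zero. For some \(t>0\), this move strictly raises \(U\), and so it strictly raises \(U^\theta\) for all large \(\theta\). For that \(t\) and all large \(\theta\),
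\begin{equation}\label{compare}
V_j^\theta(a+t)-V_j^\theta(a-t)\leq\Lambda\left(V_i^\theta(c')-V_i^\theta(c)\right)\text{.}
\end{equation}
With \(c=0\) and \(c'=1\), the right side is at most \(\Lambda\). Finitely many of the intervals \((a-t,a+t)\) cover any compact interval, so the \(V_j^\theta\) are uniformly bounded on it. By Helly's selection theorem, a subsequence of the \(V^\theta\) converges everywhere to nondecreasing functions \(V_1,\dots,V_n\). These satisfy \eqref{compare}, \(V_j(0)=0\), and \(\sum_jV_j(1)=1\).

\medskip
\noindent\textbf{Step 3: the limit is an approximation.} We can choose \(c<c'\) to make \(V_i(c')-V_i(c)\) as small as we like, so \eqref{compare} shows that each \(V_j\) is continuous. If some \(V_i\) were constant on an interval, \eqref{compare} would make every other \(V_j\) locally constant, hence constant. The same argument would then make \(V_i\) constant, contrary to the normalization. So each \(V_j\) is strictly increasing.

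Finally, let \(U(y)>U(x)\), and choose \(\eta>0\) with \(U(y-\eta)>U(x)\). This inequality also holds for \(U^\theta\) when \(\theta\) is large. Applying \eqref{approx} to \(V^\theta\) and passing to the limit gives \(\Lambda\gain(x,y-\eta)-\loss(x,y-\eta)\geq0\). The left side strictly increases when \(y-\eta\) is replaced by \(y\), which proves \eqref{approx} for \(V\).
\end{proof}

\noindent\textbf{The figure in Remark \ref{twosided}.} Let \(V\) be a \(\Lambda\)-approximation of a \(U\) that rejects both bets at every wealth. By Lemma \ref{calibration}, \(V_1\) and \(V_2\) are bounded above. Let \(\tau_j(a)\coloneqq\sup V_j-V_j(a)\), which decreases to zero, and let \(\rho\coloneqq\Lambda\beta/\alpha=21/22\). Integrating \eqref{data} over \([s,\infty)\) gives
\[\int_s^{s+\alpha}\tau_1\leq\Lambda\int_{s-\beta}^s\tau_2\leq\rho\int_{s-\alpha}^s\tau_2\text{,}\]
and likewise with the indices exchanged. Start from the interval \([w-\alpha,w]\), on which \(\tau_j\geq\tau_j(w)\), and iterate leftward. We get
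\[\tau_1(w)\leq\rho^{17}\tau_2(w-18\alpha)\qquad\text{and}\qquad\tau_2(w)\leq\rho^{16}\tau_2(w-18\alpha)\text{.}\]
Since \(\Lambda\rho^{17}+\rho^{16}<0.96\), we have \(\Lambda\tau_1(w)\leq\tau_2(w-18\alpha)-\tau_2(w)\). Thus \(h_1(G,18\alpha)\) has \(\Lambda\gain\leq\loss\) for every \(G\), and is rejected. The other cell is symmetric, and \(18\alpha=1{,}980\).

\section{Proof of Lemma \ref{potential}}\label{appB}

We construct log marginal utilities as shortest-path distances, adapting the device of \cite{rockafellar}.

Let \(\delta\coloneqq\log\Lambda\). A \textit{node} is a pair \(v=(i,a)\) of a state and a payoff. For nodes \(v=(i,a)\) and \(v'=(j,a')\) with \(i\neq j\), let \(g(v,v')\) be the essential infimum of \(\log O_{ij}(x)\) over the other \(n-2\) payoffs, with \(x_i=a\) and \(x_j=a'\). As in Appendix \ref{appA}, \(g\) is measurable and, for a.e.\ \(x\),
\begin{equation}\label{band}
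g\left((i,x_i),(j,x_j)\right)\leq\log O_{ij}(x)\leq g\left((i,x_i),(j,x_j)\right)+\delta\text{.}
\end{equation}
By (R1), \(g\) is essentially bounded on bounded sets.

A \textit{path} is a finite sequence of nodes in which consecutive states differ. An inequality holds for a.e.\ path if, for each sequence of states, it holds for a.e.\ sequence of payoffs. Suppose that the states of \(v_0,\dots,v_k\) are all distinct. Then the nodes can be completed to a single act, at which log odds add up along the path. So \eqref{band} implies that, a.e.,
\begin{equation}\label{chain}
g(v_0,v_k)\leq\sum_{t=1}^kg(v_{t-1},v_t)+k\delta\text{.}
\end{equation}

\medskip
\noindent\textbf{Part (a).} Give each step of a path the cost \(c\coloneqq g+2\delta\). By \eqref{chain} with \(k=2\), for nodes in three distinct states,
\begin{equation}\label{triangle}
c(v,v'')\leq c(v,v')+c(v',v'')\quad\text{a.e.}
\end{equation}
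Consider the paths that start at \(v\), have at least one step, and end with a payoff in \([0,1]\). For each sequence of states, take the essential infimum of their total cost, and let \(A(v)\) be the infimum of these countably many numbers. One-step paths show that \(A\) is essentially bounded above on bounded sets.

For a lower bound, take a path from \(v_0\) to \(v_k\). Whenever three consecutive nodes have distinct states, delete the middle one. By \eqref{triangle}, this does not raise the cost of a.e.\ path. We end with a path that has the same endpoints and uses only two states. Let \(z\) be a node in a third state, with payoff in \([0,1]\). By \eqref{triangle}, each remaining step from \(v\) to \(v'\) costs at least \(c(v,z)-c(v',z)\), a.e. The whole path therefore costs at least \(c(v_0,z)-c(v_k,z)\). So \(A\) is also essentially bounded below on bounded sets, and \(m_i(a)\coloneqq e^{A(i,a)}\) is a density.

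Adding a first step to a path shows that, for nodes in different states,
\begin{equation}\label{A}
A(v)\leq g(v,v')+2\delta+A(v')\quad\text{a.e.}
\end{equation}
By \eqref{band}, this gives \(m_i(x_i)/m_j(x_j)\leq\Lambda^2O_{ij}(x)\). Equivalently, \(O_{ji}(x)\leq\Lambda^2m_j(x_j)/m_i(x_i)\), a.e., for all \(i\neq j\). Lemma \ref{integrate} now proves (a).

\medskip
\noindent\textbf{Part (b).} Let \(\gamma\coloneqq(n-1)/(n-2)\) and \(\hat g(v,v')\coloneqq g(v,v')-A(v)+A(v')\). By \eqref{A}, \(\hat g\geq-2\delta\) a.e. The added terms telescope, so \eqref{chain} holds for \(\hat g\) too.

First give each step the cost \(c_1\coloneqq\hat g+\gamma\delta\). Because \((n-1)+\gamma=(n-1)\gamma\), inequality \eqref{chain} with \(k=n-1\) says that
\begin{equation}\label{polygon}
c_1(v_0,v_{n-1})\leq\sum_{t=1}^{n-1}c_1(v_{t-1},v_t)
\end{equation}
for a.e.\ path that visits each state once.

Call a path \textit{ascending} if each step raises the state by one modulo \(n\), and \textit{descending} if each step lowers it by one. A run of \(n-1\) ascending steps visits each state once, and by \eqref{polygon} can be replaced by a single descending step at no greater cost. The same is true with the directions reversed. By induction on \(q\), a.e.\ ascending or descending path with \((n-1)^q\) steps costs at least as much as a single step, and hence at least \(-2\delta\).

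Writing \(k\geq1\) in base \(n-1\), we can cut an ascending path with \(k\) steps into at most \((n-2)(1+\log_{n-1}k)\) paths of that kind. Now raise the cost of each step to \(c_2\coloneqq\hat g+\log\Gamma\). Then a.e.\ ascending path with \(k\) steps costs at least
\[k\left(\log\Gamma-\gamma\delta\right)-2\delta(n-2)\left(1+\log_{n-1}k\right)\text{.}\]
Since \(\log\Gamma>\gamma\delta\), this is bounded below by \(-M\), for some \(M\geq0\) that depends only on \(n\), \(\Lambda\), and \(\Gamma\).

Let \(B(v)\) be the infimum, over \(k\geq0\), of the essential infimum of the \(c_2\)-cost of ascending \(k\)-step paths from \(v\). The empty path costs nothing, so \(-M\leq B\leq0\) a.e. Moreover, \(B(v)\leq c_2(v,v')+B(v')\) for a.e.\ ascending step from \(v\) to \(v'\); that is,
\[(A+B)(v)-(A+B)(v')\leq g(v,v')+\log\Gamma\text{.}\]
Define the densities \(\tilde m_j(a)\coloneqq e^{(A+B)(j,a)}\). By the last display and \eqref{band}, and by part (a) and the bounds on \(B\), for a.e.\ \(x\) and all \(i\neq j\) we have
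\[O_{j+1,j}(x)\leq\Gamma\,\frac{\tilde m_{j+1}(x_{j+1})}{\tilde m_j(x_j)}\qquad\text{and}\qquad O_{ij}(x)\leq\Lambda^2e^M\,\frac{\tilde m_i(x_i)}{\tilde m_j(x_j)}\text{.}\]
By the second inequality and Lemma \ref{integrate}, the functions \(V_j(a)\coloneqq\int_0^a\tilde m_j\) form a \(C\)-approximation with \(C\coloneqq\Lambda^2e^M\).

Lastly, let \(y\) differ from \(x\) by a gain in state \(j\) and a loss in state \(j+1\), with \(U(y)\leq U(x)\). For \(\eta>0\), the move from \(y\) to \(x+\eta e_{j+1}\) strictly raises \(U\). It gains only in state \(j+1\) and loses only in state \(j\), so the first inequality and Lemma \ref{integrate} show that its loss is less than \(\Gamma\) times its gain. Letting \(\eta\downarrow0\) gives \(\gain(x,y)\leq\Gamma\loss(x,y)\). \hfill\(\blacksquare\)

\end{document}
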